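\documentclass[envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\lex}{\sqsubseteq}
\DeclareMathOperator{\typ}{typ}
\DeclareMathOperator{\pad}{pad}
\DeclareMathOperator{\SAT}{SAT}
\DeclareMathOperator{\MC}{MC}

\begin{document}
\title{Model Checking Constraint LTL over Trees:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Constraint \LTL{} over trees compares words with each other and with
constants by the prefix order and the lexicographic order. Kartzow and
Weidner proved that its satisfiability and model checking problems are
\PSPACE-complete over the trees $\Q^*$ and $\{1,\dots,k\}^*$, $k\ge2$.
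The hard part is an emptiness test for constraint automata. We give a
short, self-contained proof of their theorem. The main step is to move
every node of depth $d$ to depth $2^d$. This one operation makes a loop
repeatable whenever its endpoints satisfy a simple order condition.
\end{abstract}

\section{Introduction}

Temporal logics with local constraints describe how the values of
variables change during a computation. If the values are words, such as
the contents of a stack, it is natural to compare them by the prefix
order and the lexicographic order. Kartzow and Weidner~\cite{KW} showed
that satisfiability and model checking for \LTL{} with these constraints
and with constants are \PSPACE-complete. This holds over the infinitely
branching tree and over the $k$-ary tree for every $k\ge2$. They reduce
both problems to emptiness of constraint automata. The obstacle there is
that a word has only finitely many prefixes. For instance, one variable
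can grow arbitrarily often while remaining a prefix of a second, fixed
variable, but it cannot do so forever.

We reprove their theorem in full. To a tuple of words we attach its
\emph{levels}, the lengths of the greatest common prefixes of its pairs
of components. Consider a loop that keeps some initial segment of the
levels fixed and increases all the others. After replacing every depth
$d$ by $2^d$, no gap between consecutive levels shrinks along this loop.
Hence some embedding $h$ of the tree into itself maps the start of the
loop to its end, and the images of the loop under $h,h^2,\dots$ form an
infinite run. Dickson's Lemma finds such a loop in every accepting run,
and a search in a finite graph decides whether there is one.

The proof relates to earlier work as follows.
\begin{enumerate}
\item The outline is that of~\cite{KW}: stretch runs by embeddings,
  obtain a loop from a well-quasi order, and recognise good loops by
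  their types. Our rising pairs play the role of their noncontracting
  loops. They turn such a loop into a repeatable one by inserting gaps
  one at a time, with three kinds of steps and termination arguments for
  them. We replace this by one inequality (Lemma~\ref{lem:exp}). Their
  product of types and the extension lemma behind it are replaced by the
  short Lemmas~\ref{lem:join} and~\ref{lem:lift}. Constants and finite
  branching are removed together before the main argument starts.
\item Describing words by the lengths of their common prefixes is the
  idea of Demri and Deters~\cite{DD}. They reduce satisfiability without
  the lexicographic order to \LTL{} with integer constraints, and then
  invoke the \PSPACE{} bound for that logic. The recent bound of
  Michaliszyn~\cite{Mi} for prefix and suffix constraints relies in turn
  on theirs. We use their idea, but no theorem on integer constraints.
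\item Order types, well-quasi orders and the iteration of loops are
  established tools for constraints over linear orders; see
  \v{C}er\=ans~\cite{Ce}, Demri and D'Souza~\cite{DS}, and Segoufin and
  Toru\'nczyk~\cite{ST}. So is cutting the domain into pieces at the
  constants.
\end{enumerate}
The only results we import are Dickson's Lemma, Savitch's Theorem, and
two classical facts on propositional \LTL{} stated in
Section~\ref{sec:mc}.

Kartzow and Weidner ask whether the lexicographic order can be combined
with comparisons between lengths of common prefixes. Over $\Q^*$ and
without constants, our proof gives a positive answer at no extra cost
(Remark~\ref{rem:length}). We do not treat that extension in the presence
of constants or of finite branching.

\section{Model Checking LTL with Constraints over Trees}

We define the logic and the automata, and then reduce all our problems to
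emptiness of automata over $\Q^*$ without constants. That problem is
solved in Section~\ref{sec:empty}.

\subsection{LTL with Constraints}

Put $\Sigma_\infty=\Q$ and $\Sigma_k=\{1,\dots,k\}$ for $k\ge2$. For words
$x,y$ we write $x\preceq y$ if $x$ is a prefix of $y$, and $x\sqcap y$ for
their greatest common prefix. We say that $x$ is \emph{left of} $y$ if
$x=pax'$ and $y=pby'$ with letters $a<b$. Two distinct words are related
in exactly one of four ways: one is a proper prefix of the other, or one
is left of the other. The lexicographic order $x\lex y$ holds if
$x\preceq y$ or $x$ is left of $y$. For a finite set $C\subseteq\Sigma_k^*$
of constants, let $\T_k^C=(\Sigma_k^*,\preceq,\lex,(c)_{c\in C})$.

A \emph{term} is a constant or an expression $\X^jx_i$ with
$1\le i\le n$ and $j\ge0$. An \emph{atom} is $s*t$ with terms $s,t$ and
${*}\in\{=,\preceq,\lex\}$. Formulas of \emph{constraint \LTL} are built
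from atoms by Boolean connectives and the operators $\X$, $\mathsf U$,
$\mathsf G$. They are evaluated on \emph{data words}
$\bar w_0\bar w_1\cdots$ with $\bar w_t\in(\Sigma_k^*)^n$. At time $t$, the
term $\X^jx_i$ denotes the $i$-th component of $\bar w_{t+j}$. As usual,
$\X^j$ counts as $j$ symbols. Constants are written letter by letter, with
numbers in binary.

\subsection{Constraint Automata}

\begin{definition}
An $n$-dimensional \emph{$\T_k^C$-constraint automaton}
$\A=(Q,I,F,\delta)$ has a finite set $Q$ of states, initial and final
states $I,F\subseteq Q$, and a finite set $\delta$ of transitions
$(q,\beta,p)$. The \emph{guard} $\beta(\bar x,\bar y)$ is a Boolean
combination of comparisons by $=,\preceq,\lex$ between constants and
variables $x_1,\dots,x_n,y_1,\dots,y_n$.

We write $(q,\bar w)\to(p,\bar v)$ if $\beta(\bar w,\bar v)$ holds for
some $(q,\beta,p)\in\delta$. A \emph{run} is a finite or infinite sequence
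$(q_0,\bar w_0)\to(q_1,\bar w_1)\to\cdots$. It is \emph{accepting} if
$q_0\in I$ and $q_t\in F$ for infinitely many $t$. In that case $\A$
\emph{accepts} $\bar w_0\bar w_1\cdots$. We call $\A$ \emph{empty} if it
has no accepting run.
\end{definition}

Our reductions produce exponentially large automata, which are never
written down. An automaton determined by some input is \emph{succinct} if
its dimension and the lengths of its states and guards are polynomial in
the size of that input, and membership in $Q,I,F,\delta$ is decidable in
polynomial space. Explicitly given automata are a special case.

The following coding is a variant of the one in~\cite[Appendix~B]{KW}.

\begin{lemma}\label{lem:code}
Some map $g:\Q^*\to\{1,2\}^*$ preserves $=$, $\preceq$ and $\lex$ in both
directions.
\end{lemma}
\begin{proof}
List $\Q$ without repetition as $r_1,r_2,\dots$. Let $g(r_m)$ consist of
$m$ blocks, where block $j$ is $11$, $12$ or $22$ according as $r_m<r_j$,
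$r_m=r_j$ or $r_m>r_j$. Suppose $r_m<r_l$. For $j\le\min(m,l)$, block $j$
of $g(r_m)$ is lexicographically at most block $j$ of $g(r_l)$, and it is
smaller for $j=\min(m,l)$. So $g(r_m)$ is left of $g(r_l)$. Extended to
words letter by letter, $g$ therefore preserves ``proper prefix of'' and
``left of''. This implies the claim. \qed
\end{proof}

\begin{proposition}\label{prop:const}
For every $k\in\{\infty,2,3,\dots\}$ and every succinct
$\T_k^C$-constraint automaton $\A$, with $k$ and $C$ part of the input,
there is a succinct $\T_\infty^\emptyset$-constraint automaton $\A'$ that
is empty if and only if $\A$ is.
\end{proposition}
\begin{proof}
Add to $C$ the empty word and all prefixes of constants. Partition
$\Sigma_k^*$ into the following \emph{regions}: the singletons $\{c\}$ for
$c\in C$, and the sets $cJ\Sigma_k^*$, where $c\in C$ and $J$ is a maximal
nonempty interval of letters $a$ with $ca\notin C$. There are fewer than
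$3|C|$ regions.

Unless $x$ and $y$ lie in the same infinite region, their regions
determine whether $x*y$ holds. For $=$ and $\lex$ this is because regions
are disjoint $\lex$-intervals. For $\preceq$, an infinite region contains
all extensions of its words, and a constant is a prefix of a word in
$cJ\Sigma_k^*$ exactly when it is a prefix of $c$. The truth value can thus
be computed from one representative of each region.

A state $(q,\bar R)$ of $\A'$ consists of a state of $\A$ and an $n$-tuple
of regions. It is initial or final if $q$ is. For each transition
$(q,\beta,p)$ and all $\bar R,\bar S$ there is a transition
$((q,\bar R),\beta',(p,\bar S))$. To obtain $\beta'$, assign the region
$R_i$ to $x_i$, the region $S_i$ to $y_i$, and $\{c\}$ to each constant
$c$. Keep the comparisons in $\beta$ whose two sides are assigned the same
infinite region, and replace the others by their truth values. Then $\A'$
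is succinct and has no constants.

Since $\Sigma_k\subseteq\Q$, an accepting run of $\A$ becomes one of $\A'$
when we record the regions of its values in the states. Conversely, fix
for each region $R$ a map $e_R:\Q^*\to R$ as follows. If $R=\{c\}$, put
$e_R(z)=c$. If $R=cJ\Sigma_k^*$, fix $a\in J$ and put $e_R(z)=ca\,g(z)$.
In an accepting run of $\A'$, replace every value $z$ by $e_R(z)$, where
$R$ is the region recorded for it. The comparisons that were kept retain
their truth values by Lemma~\ref{lem:code}. The others now have the values
that were substituted for them. So we obtain an accepting run of $\A$.
\qed
\end{proof}

\subsection{Satisfiability and Model Checking}\label{sec:mc}

\begin{definition}
The problem $\SAT(\T_k^C)$ asks, given $C$ and a formula $\varphi$, whether
some data word over $\T_k^C$ satisfies $\varphi$. In $\MC(\T_k^C)$ we are
also given a $\T_k^C$-constraint automaton, and the data word must in
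addition be accepted by it.
\end{definition}

We use two facts on propositional \LTL. Its satisfiability problem is
\PSPACE-hard~\cite{SC}. The models of a formula are the words accepted by
a B\"uchi automaton whose states have polynomial length, and whose states,
initial states, final states and transitions can be recognised in
polynomial space~\cite{VW}.

\begin{theorem}[Kartzow and Weidner]\label{thm:main}
For every $k\in\{\infty,2,3,\dots\}$, the problems $\SAT(\T_k^C)$ and
$\MC(\T_k^C)$ and emptiness of $\T_k^C$-constraint automata are
\PSPACE-complete. This remains true if $k$ is part of the input, in binary
when finite.
\end{theorem}
\begin{proof}
\emph{Upper bounds.}
By Proposition~\ref{prop:const} and Theorem~\ref{thm:empty} below,
emptiness of succinct $\T_k^C$-constraint automata is in \PSPACE,
uniformly in $k$. Satisfiability is model checking with an automaton that
accepts everything. So consider an instance $(C,\A,\varphi)$ of model
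checking, and let $\ell$ be the largest exponent in a term of $\varphi$.
Regard the atoms of $\varphi$ as propositions, and let $\B$ be the B\"uchi
automaton for the resulting formula. Its letters are sets $P$ of atoms.

Form the usual product of $\A$ and $\B$, with one extra bit for the two
B\"uchi conditions. Give it the variable tuples
$\bar x^0,\dots,\bar x^\ell$, with next values
$\bar y^0,\dots,\bar y^\ell$. A transition of $\A$ with guard $\beta$ and a
transition of $\B$ reading $P$ combine to a transition with guard
\[
  \beta(\bar x^0,\bar y^0)\;\wedge\;\chi_P\;\wedge\;
  \bigwedge_{j<\ell}\bar y^j=\bar x^{j+1}.
\]
Here $\chi_P$ states that exactly the atoms in $P$ hold, with $x_i^j$
written for $\X^jx_i$. The last conjunct forces $\bar x^j$ to hold the
value that $\bar x^0$ has $j$ steps later. Hence the product is nonempty
exactly when $\A$ accepts a model of $\varphi$. It is also succinct.

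\emph{Lower bounds.}
The comparisons $x_i=x_0$ with a spare variable $x_0$ behave as independent
bits. So propositional \LTL{} reduces to satisfiability, and hence to
model checking. For emptiness, store in such bits a configuration of a
polynomial-space Turing machine. Guards of polynomial size set up the
start configuration, perform one step, and test for acceptance. The last
test leads to a final state with an unconstrained loop. \qed
\end{proof}

\section{Emptiness of Tree Constraint Automata}\label{sec:empty}

From now on all words lie in $\Q^*$ and automata have no constants. We
first determine when an embedding maps one tuple to another. Next we
characterise nonemptiness by a finite run, and finally we search for this
run in a graph of types.

\begin{theorem}\label{thm:empty}
Emptiness of succinct $\T_\infty^\emptyset$-constraint automata is in
\PSPACE.
\end{theorem}

\subsection{Types and Embeddings}

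Positions in a word are counted from $0$, and $x[\ell]$ is the letter of
$x$ at position $\ell$.

\begin{definition}
For $\bar u=(u_1,\dots,u_m)$ put $d_{ij}(\bar u)=|u_i\sqcap u_j|$, allowing
$i=j$. The \emph{type} $\typ(\bar u)$ records which of the statements
\[
  u_i\lex u_j\qquad\text{and}\qquad d_{ij}(\bar u)\le d_{i'j'}(\bar u)
\]
are true. The distinct values $a_1<\dots<a_r$ of the $d_{ij}(\bar u)$ are
the \emph{levels} of $\bar u$. Its \emph{gaps} are
$a_1,\,a_2-a_1,\,\dots,\,a_r-a_{r-1}$. An \emph{embedding} is a map
$h:\Q^*\to\Q^*$ such that $\typ(h(\bar u))=\typ(\bar u)$ for all tuples
$\bar u$.
\end{definition}

Since $u_i\preceq u_j$ is equivalent to $d_{ii}(\bar u)\le d_{ij}(\bar u)$,
the type of a tuple determines which guards it satisfies. Thus
\emph{embeddings map runs to runs with the same states}. Compositions of
embeddings are embeddings.

Tuples $\bar u,\bar v$ of the same type have the same number of levels. We
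always denote these by $a_1<\dots<a_r$ for $\bar u$ and by
$b_1<\dots<b_r$ for $\bar v$. Then $d_{ij}(\bar u)=a_s$ if and only if
$d_{ij}(\bar v)=b_s$.

Let $\pi:\N\to\N$ be strictly increasing. Define $\pad_\pi(x)$ to be the
word of length $\pi(|x|)$ that has the letter $x[\ell]$ at position
$\pi(\ell)$ for each $\ell<|x|$, and $0$ at all other positions. If
$|x\sqcap y|=d$, the two padded words agree before position $\pi(d)$. At
that position each of them ends, or carries a letter, exactly as the
original word does at position $d$. So their greatest common prefix has
length $\pi(d)$, and their lexicographic order is unchanged. Hence
\emph{$\pad_\pi$ is an embedding, and it turns each level $a$ into
$\pi(a)$}.

\begin{lemma}\label{lem:embed}
Suppose $\typ(\bar u)=\typ(\bar v)$ and each gap of $\bar u$ is at most the
corresponding gap of $\bar v$. Then $h(\bar u)=\bar v$ for some embedding
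$h$.
\end{lemma}
\begin{proof}
The assumption says that $0\le b_1-a_1\le\dots\le b_r-a_r$. So some strictly
increasing $\pi:\N\to\N$ satisfies $\pi(a_s)=b_s$ for all $s$. After
applying $\pad_\pi$ to $\bar u$, we may assume that
$d_{ij}(\bar u)=d_{ij}(\bar v)=:d_{ij}$ for all $i,j$. In particular
$|u_i|=|v_i|$. It remains to rename letters.

Fix a word $p$ and put $\ell=|p|$. If $p$ is a proper prefix of both $u_i$
and $u_j$, then $d_{ij}\ge\ell$, the four words $u_i,u_j,v_i,v_j$ are
longer than $\ell$, and
\[
  u_i[\ell]<u_j[\ell]
  \iff d_{ij}=\ell\text{ and }u_i\lex u_j
  \iff v_i[\ell]<v_j[\ell].
\]
So $u_i[\ell]\mapsto v_i[\ell]$, for those $i$ with $p\prec u_i$, is a
well-defined, strictly increasing finite partial map. Extend it to an
increasing bijection $\alpha_p$ of $\Q$. Now put
$h(\varepsilon)=\varepsilon$ and $h(pa)=h(p)\alpha_p(a)$. This map
preserves the lexicographic order and the lengths of greatest common
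prefixes, so it is an embedding. By construction $h(u_i)=v_i$ for all $i$.
\qed
\end{proof}

\begin{lemma}\label{lem:join}
If $\typ(\bar u)=\typ(\bar v)$, then $f(\bar u)=h(\bar v)$ for some
embeddings $f,h$.
\end{lemma}
\begin{proof}
Let $M$ exceed all levels of $\bar v$, and let $f=\pad_\pi$ with
$\pi(d)=M(d+1)$. All gaps of $f(\bar u)$ are at least $M$, so
Lemma~\ref{lem:embed} provides $h$. \qed
\end{proof}

\subsection{Emptiness and Rising Loops}

\begin{definition}
A pair $(\bar u,\bar v)$ is \emph{rising} if $\typ(\bar u)=\typ(\bar v)$ and
there is $t\in\{0,\dots,r\}$ such that $a_s=b_s$ for all $s\le t$ and
$a_s<b_s$ for all $s>t$.
\end{definition}

The definition only compares levels by size. So the type
$\typ(\bar u,\bar v)$ of the concatenated tuple determines whether the pair
is rising. The next lemma is the key step.

\begin{lemma}\label{lem:exp}
Let $E=\pad_\pi$ with $\pi(d)=2^d$. If $(\bar u,\bar v)$ is rising, then
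some embedding maps $E(\bar u)$ to $E(\bar v)$.
\end{lemma}
\begin{proof}
The tuples $E(\bar u)$ and $E(\bar v)$ have the same type, and their levels
are $2^{a_s}$ and $2^{b_s}$. Their first $t$ gaps coincide. Let $s>t$. The
level of $E(\bar v)$ preceding $2^{b_s}$, if there is one, is at most
$2^{b_s-1}$. Therefore
\[
  s\text{-th gap of }E(\bar v)\;\ge\;2^{b_s-1}\;\ge\;2^{a_s}\;\ge\;
  s\text{-th gap of }E(\bar u).
\]
Now apply Lemma~\ref{lem:embed}. \qed
\end{proof}

\begin{proposition}\label{prop:loop}
An automaton is nonempty if and only if it has a finite run
$(q_i,\bar w_i)_{0\le i\le l}$ with $q_0\in I$ such that, for some $j<l$,
we have $q_j=q_l\in F$ and $(\bar w_j,\bar w_l)$ is rising.
\end{proposition}
\begin{proof}
$(\Rightarrow)$ In an accepting run, infinitely many positions share one
final state and one type. Their sequences of gaps lie in $\N^r$ for a fixed
$r$. By Dickson's Lemma, every infinite sequence in $\N^r$ has a term that
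is componentwise at most a later term. This gives two such positions $j<l$
where each gap of $\bar w_j$ is at most the corresponding gap of
$\bar w_l$. The differences of corresponding levels are then nonnegative
and nondecreasing. So $(\bar w_j,\bar w_l)$ is rising.

$(\Leftarrow)$ Apply $E$ to the whole run. By Lemma~\ref{lem:exp}, we may
then assume that $h(\bar w_j)=\bar w_l$ for an embedding $h$. Let $\lambda$
be the part of the run from position $j$ to position $l$. For every
$i\ge0$, its image $h^i(\lambda)$ is a run from $(q_j,h^i(\bar w_j))$ to
$(q_j,h^{i+1}(\bar w_j))$. The first $j$ steps, followed by
$\lambda,h(\lambda),h^2(\lambda),\dots$, form an accepting run. \qed
\end{proof}

\subsection{Emptiness and the Graph of Types}

Fix an $n$-dimensional automaton $\A$. To compare the two ends of a loop,
we carry along an $n$-tuple $\bar u$ that never changes. Let $G$ be the
finite graph whose vertices are the pairs of a state and a type of
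$2n$-tuples. It has an edge
\[
  \text{from }(q,\typ(\bar u,\bar w))\text{ to }(p,\typ(\bar u,\bar w'))
  \quad\text{for all $\bar u$ and all }(q,\bar w)\to(p,\bar w').
\]

\begin{lemma}\label{lem:lift}
For every path $(q_i,\tau_i)_{0\le i\le l}$ in $G$ there are a tuple
$\bar u$ and a run $(q_i,\bar w_i)_{0\le i\le l}$ with
$\typ(\bar u,\bar w_i)=\tau_i$ for all $i$.
\end{lemma}
\begin{proof}
We use induction on $l$, the case $l=0$ being clear. Suppose that
$\bar u,\bar w_0,\dots,\bar w_l$ have been found. Let the next edge be
witnessed by a tuple $\bar z$ and a step
$(q_l,\bar v)\to(q_{l+1},\bar v')$. Then
$\typ(\bar u,\bar w_l)=\tau_l=\typ(\bar z,\bar v)$. Lemma~\ref{lem:join}
yields embeddings with $f(\bar u,\bar w_l)=h(\bar z,\bar v)$. The tuple
$f(\bar u)=h(\bar z)$ and the run with values
$f(\bar w_0),\dots,f(\bar w_l),h(\bar v')$ are as required. \qed
\end{proof}

\begin{lemma}\label{lem:small}
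Every type of $m$-tuples is realised by words of length at most $m^2$ over
$\{1,\dots,m^3\}$.
\end{lemma}
\begin{proof}
Take any tuple of this type, and delete from its words all letters whose
position is not a level. If two of the words have a greatest common prefix
of length $d$, then $d$ is a level, so their letters at position $d$, where
present, survive. Hence their lexicographic order is unchanged, and $d$ is
replaced by the number of levels below $d$. The type is thus preserved, and
each word keeps at most $m^2$ letters. Finally, replace every letter by its
rank among the remaining letters. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:empty}]
We claim that $\A$ is nonempty if and only if $G$ has a path
$(q_i,\tau_i)_{0\le i\le l}$ with $q_0\in I$ such that, for some $j<l$,
\begin{itemize}
\item $q_j=q_l\in F$,
\item $\tau_j$ is the type of a pair with two equal halves, and
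\item $\tau_l$ is the type of a rising pair.
\end{itemize}
A run as in Proposition~\ref{prop:loop} gives such a path by putting
$\tau_i=\typ(\bar w_j,\bar w_i)$. Conversely, apply Lemma~\ref{lem:lift} to
such a path. The type $\tau_j$ forces $\bar u=\bar w_j$. So
$(\bar w_j,\bar w_l)$ is rising, and Proposition~\ref{prop:loop} applies.

A nondeterministic algorithm guesses the path vertex by vertex. It stores
the current vertex and, from the guessed position $j$ on, the state $q_j$.
A type takes $O(n^4)$ bits. To verify an edge, the algorithm guesses a
transition and a $3n$-tuple $(\bar u,\bar w,\bar w')$ of the size given by
Lemma~\ref{lem:small}. It then checks the guard and the two types. It
verifies that $\tau_0$ is a type, and the conditions on $\tau_j$ and
$\tau_l$, on small tuples in the same way. All this takes polynomial space.
The theorem follows because $\mathrm{NPSPACE}=\PSPACE$ by Savitch's
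Theorem, and \PSPACE{} is closed under complement. \qed
\end{proof}

\begin{remark}\label{rem:length}
This section uses only that a guard can be evaluated in polynomial space
and that its truth depends only on the type. Both remain true if we allow
comparisons $|s\sqcap t|\le|s'\sqcap t'|$. The product in the proof of
Theorem~\ref{thm:main} works for these atoms as well. So over $\Q^*$ and
without constants, emptiness, satisfiability and model checking remain
\PSPACE-complete when such comparisons are added to $\preceq$ and $\lex$.
Proposition~\ref{prop:const} does not preserve lengths, which is why this
remark excludes constants and finite $k$.
\end{remark}

\begin{thebibliography}{8}
\bibitem{Ce} \v{C}er\=ans, K.: Deciding properties of integral relational
  automata. In: Proc.\ of ICALP 1994. LNCS, vol.~820, pp.~35--46. Springer
  (1994)
\bibitem{DD} Demri, S., Deters, M.: Temporal logics on strings with prefix
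  relation. J.~Log.\ Comput.\ 26(3), 989--1017 (2016)
\bibitem{DS} Demri, S., D'Souza, D.: An automata-theoretic approach to
  constraint LTL. Inf.\ Comput.\ 205(3), 380--415 (2007)
\bibitem{KW} Kartzow, A., Weidner, T.: Model checking constraint LTL over
  trees. arXiv:1504.06105 (2015)
\bibitem{Mi} Michaliszyn, J.: Undecidability of reachability for constraint
  automata on words. arXiv:2610.15875 (2026)
\bibitem{ST} Segoufin, L., Toru\'nczyk, S.: Automata based verification
  over linearly ordered data domains. In: Proc.\ of STACS 2011. LIPIcs,
  vol.~9, pp.~81--92 (2011)
\bibitem{SC} Sistla, A.P., Clarke, E.M.: The complexity of propositional
  linear temporal logics. J.~ACM 32(3), 733--749 (1985)
\bibitem{VW} Vardi, M.Y., Wolper, P.: Reasoning about infinite
  computations. Inf.\ Comput.\ 115(1), 1--37 (1994)
\end{thebibliography}
\end{document}
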